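# Matching Worst-Case Bounds in the Number of Clauses for DPLL-Style #k-SAT with Caching, for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Yin and Zhou analyzed DPLL-style algorithms for #2-SAT and #3-SAT in terms of the number $m$ of clauses. We determine how far this method can be taken for large clause length $k$, when it may use a cache and the best possible branching rule. The optimal worst-case size of its trace, a decision-DNNF, is $2^{m(1-\Theta(\log^2k/k))}$. The lower bound is unconditional and holds for monotone formulae in which each variable occurs twice. The upper bound holds for every $k$-CNF. It counts subproblems and does not include the time needed to choose the branching variables. We also obtain the worst-case sizes $2^{m(1-\Theta(\log k/k))}$ for OBDDs and $2^{m(1-\Theta(1/\log k))}$ for general DNNFs.

## Introduction

Model counting, or #SAT, asks for the number of satisfying assignments of a CNF formula. Most exact counters extend the DPLL procedure. They branch on a variable, split the formula into independent components, and cache the subproblems already solved. The trace of such a counter is a circuit called a decision-DNNF (Huang and Darwiche 2007; Beame et al. 2013). A lower bound on the size of this circuit therefore applies to all branching rules at once.

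Zhou, Yin and Zhou (2010) measured DPLL-style counters by the number $m$ of clauses, and stated the bounds $O(1.1892^m)$ for #2-SAT and $O(1.4142^m)$ for #3-SAT. Peng, Sheng and Xiao (2025) lowered the first base to $1.1082$. Jain et al. (2026) obtained $O^*(2^{m(1-1/(5k))})$ for #$k$-SAT by a branching rule that uses subtraction. They also obtained $O^*(1.7297^m)$, by matrix multiplication, when each variable occurs at most twice. Finally, the 2026 algorithms of OpenAI and Anthropic solve #$k$-SAT in time $2^{o(m)}$ for every fixed $k$ (see MIT Hardness Group 2026). Thus no exponential lower bound holds for unrestricted algorithms, and the remaining question is how far the DPLL method itself can go.

On the side of lower bounds, Bova et al. (2014) showed that some monotone 2-CNFs need DNNFs of size $2^{\Omega(m)}$. Amarilli et al. (2020) related such bounds to treewidth. Exponential bounds are also classical for read-once branching programs that test the rows and columns of a matrix (Wegener 2000). To our knowledge, earlier work determines neither the limiting base per clause for $k$-CNFs nor the rate at which it is approached.

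The aim of this paper is to determine both. For large $k$, the worst-case size over $k$-CNFs with $m$ clauses is $2^{m(1-\sigma)}$, where the saving $\sigma$ is as follows.

| Method | Circuit | Saving $\sigma$ |
|---|---|---|
| Caching, fixed variable order | OBDD | $\Theta(\log k/k)$ |
| Caching, free choice of variables | FBDD | $\Theta(\log^2k/k)$ |
| The same, with component splitting | decision-DNNF | $\Theta(\log^2k/k)$ |
| Nondeterministic choices also allowed | DNNF | $\Theta(1/\log k)$ |

The two middle rows are the main result. They show that dynamic branching gains a factor of order $\log k$ in the saving, and that component splitting then gains at most a constant factor. Their lower bound uses an adaptive adversary on edge cover formulae. These formulae have DNNFs of size $O^*(2^{7m/8})$, so no argument valid for all DNNFs could give the bound. Their upper bound uses a branching rule that steers the residual formula into a covering code.

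Our results are asymptotic in $k$. They give no new numerical base for $k=2$ or $k=3$.

## Problem Definitions

A $k$-CNF $\Phi$ is a conjunction of clauses, each with at most $k$ literals and no complementary pair. We write $V$ for its set of $m$ clauses and $n\le km$ for its number of variables. The *frequency* of a variable is the number of clauses in which it occurs. A variable occurs in a set of clauses if it occurs in one of them.

Under a partial assignment $\rho$, a clause is *open* if it has no true literal. The *residual formula* $\Phi|_\rho$ consists of the open clauses with their false literals deleted. It is determined by the set of assigned variables and the set of open clauses.

A *decision-DNNF* is a rooted acyclic graph with sinks 0 and 1 and two kinds of inner nodes.

- A decision node tests a variable that is not tested below it, and has a child for each value.
- An AND node has two children below which disjoint sets of variables are tested.

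An *FBDD* is a decision-DNNF without AND nodes. An *OBDD* is an FBDD whose paths respect one variable order. A *DNNF* is a circuit of binary AND and OR gates over literals and constants, in which the two inputs of each AND gate mention disjoint variables. Size is the number of nodes.

Unit propagation is a special case of branching, and the five-vertex principle of Zhou, Yin and Zhou is a branching followed by a split. Their algorithms therefore have decision-DNNF traces.

### The Complexity Measure

For a class $\mathcal M$ of circuits, let $S_{\mathcal M}(k,m)$ be the least size that suffices to represent every $k$-CNF with at most $m$ clauses. Throughout, $k$ is a sufficiently large constant and $m$ is sufficiently large in terms of $k$. Constants in $O$, $\Omega$ and $\Theta$ are absolute. The notation $O_k$ hides a factor depending on $k$, and $O^*$ also hides a polynomial in $m$. Logarithms are binary unless written $\ln$.

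Let $B(N,r)$ be the number of subsets of size at most $r$ of an $N$-set. We use $B(N,r)\le(eN/r)^r$, and $B(N,r)\le2^{H(r/N)N}$ for $r\le N/2$, where $H$ is the binary entropy. A *$p$-random* subset contains each element independently with probability $p$.

We also use two standard inequalities for independent random variables. By Harris's inequality, events that are all increasing, or all decreasing, hold together with probability at least the product of their probabilities. By McDiarmid's inequality, if changing the $i$th variable changes $Z$ by at most $c_i$, then each tail of $Z-\mathbb EZ$ beyond $t$ has probability at most $\exp(-2t^2/\sum c_i^2)$.

To *sweep* a set of variables is to branch on all of them in a fixed order. A sweep has at most $n+1$ positions.

**Lemma 1.** Suppose a branching tree assigns all variables on every branch and contains at most $N$ distinct residual formulae without an empty clause. Then $\Phi$ has an FBDD of size at most $N+2$. If the tree is a single sweep, this is an OBDD.

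Proof. Represent the empty formula by the sink 1, and all formulae with an empty clause by the sink 0. For each other residual formula $\Psi$, take a deepest tree node labelled $\Psi$. The variable $x$ tested there occurs in $\Psi$. Create one node that tests $x$ and points to $\Psi|_{x=0}$ and $\Psi|_{x=1}$. A tested variable disappears, so it is never tested again. In a sweep, $x$ is the first variable of $\Psi$ in the order. ∎

In particular, every formula has an OBDD of size $O(n2^m)$. The next lemma is an analogue for frequencies of Schuler's (2005) reduction of clause length.

**Lemma 2.** Let $\mathcal M$ be FBDD or DNNF, and let $0\le\sigma\le1/2$. If all $k$-CNFs with frequencies at most $12\log k$ have size $O_k(2^{(1-\sigma)m})$ in $\mathcal M$, then all $k$-CNFs have size $O_k(2^{(1-\sigma+2/k^2)m})$.

Proof. We show by induction on $n$ that the size plus 5 is at most $C_k(1+k^{-3})^n2^{(1-\sigma)m}$ for a suitable $C_k$. If the hypothesis does not apply, some literal occurs in more than $6\log k$ clauses. Branching on it costs at most five nodes. Both branches lose a variable. In one branch the lost clauses also multiply the bound by at most $k^{-3}$, which completes the induction. Finally, $(1+k^{-3})^{km}\le2^{2m/k^2}$. ∎

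## Lower Bound for DPLL-Style Algorithms

In this section we prove the lower bound $2^{m(1-O(\log^2k/k))}$ for decision-DNNFs.

### Preliminaries

The *edge cover formula* of a simple graph $G$ on $m$ vertices is

$$\Phi_G=\bigwedge_{v}\ \bigvee_{e\ni v}x_e .$$

We identify vertices with clauses and edges with variables. Call $G$ *$h$-joined* if there is an edge between any two disjoint sets of $h$ vertices. In such a graph, if $|X|\ge h$, then fewer than $h$ vertices outside $X$ have no neighbor in $X$.

**Lemma 3.** For even $m$ and $h=\lceil5m\ln k/k\rceil$, there is an $h$-joined graph on $m$ vertices with all degrees in $\{k-1,k\}$.

Proof. Take the union of $k$ independent random perfect matchings and merge parallel edges. A given vertex has degree below $k-1$ with probability $O_k(m^{-2})$.

Fix two disjoint $h$-sets, and reveal one matching by exposing the partners of the first set one at a time. This takes at least $h/2$ steps. Until the second set is hit, each step hits it with probability at least $h/m$. So the sets are not joined with probability at most $e^{-kh^2/(2m)}\le k^{-2.5h}$. There are at most $(em/h)^{2h}\le k^{2h}$ pairs of sets, and a union bound finishes the proof. ∎

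### The Adversary

Fix a set $T$ of vertices such that every vertex has at least two neighbors in $T$. The adversary in Figure 1 answers queries made in any order.

---
Function $Answer_T(e)$

Case 1: Both ends of $e$ are in $T$. Return 1.

Case 2: $e$ is the last unassigned edge from some $u\notin T$ to $T$. Return 1.

Case 3: Otherwise, return 0.

---
Figure 1: The adversary

Every partial assignment $\rho$ produced in this way has two properties.

(a) A vertex $u\notin T$ is open if and only if some edge from $u$ to $T$ is unassigned.

(b) If $t\in T$ is open, then all edges from $t$ to $T$ are unassigned.

Hence no residual clause is empty, and the monotone formula $\Phi_G|_\rho$ is satisfiable. The residual clauses of vertices in $T$ have length at least two.

Two clauses share at most one variable. So if one residual clause is contained in another, the first is a unit clause. By (a) and (b), it belongs to a vertex outside $T$, and the second belongs to a vertex in $T$ and is strictly longer.

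Call an open vertex *live* if its residual clause contains no other residual clause. Then every open vertex outside $T$ is live. The clauses of the live vertices are distinct, and they are exactly the prime implicates (minimal implied clauses) of $\Phi_G|_\rho$. Let $X(\rho)$ be the set of live vertices in $T$.

**Lemma 4.** Let an edge $e$ join $t\in X(\rho)$ to $v\notin X(\rho)$. Then $v\in T$ if and only if $x_e$ occurs in exactly one prime implicate of $\Phi_G|_\rho$.

Proof. If $v\in T$, then $e$ is unassigned by (b) and $v$ is not live. So $x_e$ occurs only in the prime implicate of $t$.

Now let $v\notin T$. If $e$ is assigned, $x_e$ occurs in no prime implicate. Otherwise $v$ is open by (a), hence live, and $x_e$ occurs in two. ∎

### Complexity Analysis

**Theorem 1.** Let $G$ be $h$-joined, with $h\ge2$. Let $\mathcal T$ be the family of sets $T$ with $|T|\ge2h$ in which every vertex has at least two neighbors. Every decision-DNNF for $\Phi_G$ has size at least

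$$\frac{|\mathcal T|}{2^h\,B(m,2h-1)}.$$

Proof. For each $T\in\mathcal T$ we walk down from the root while extending $\rho$ by the adversary's answers. We maintain that the current node computes $\Phi_G|_\rho$ and that no assigned variable is tested at or below it. Initially $X=X(\rho)=T$. We continue while $|X|\ge2h$. The function is then not constant, so there are two cases.

Case 1: A decision node. Ask the adversary and follow its answer. An answer 1 satisfies at most two clauses and shortens none. An answer 0 creates at most two unit clauses, each contained in at most one other clause. So $X$ loses at most two vertices.

Case 2: An AND node computing $f_1\wedge f_2$. The two functions are satisfiable and have disjoint variables, so the prime implicates of $f_1\wedge f_2$ are those of $f_1$ together with those of $f_2$. Say that at least half of the clauses of $X$ belong to $f_2$. Ask the adversary for all variables of the first child. The residual formula stays satisfiable, so $f_1$ becomes 1 and the residual function is $f_2$. Move to the second child. The vertices of $X$ whose clauses belong to $f_2$ remain live.

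In both cases $|X|\ge h$ after the step. The walk therefore stops with $h\le|X|<2h$.

The final node determines the residual function. By Lemma 4, this node and $X$ determine $T$ on $X$ and on all neighbors of $X$. Fewer than $h$ other vertices remain. Thus at most $2^hB(m,2h-1)$ sets $T$ stop at any one node. ∎

**Corollary 1.** We have $S_{\text{decision-DNNF}}(k,m)\ge2^{m(1-O(\log^2k/k))}$, even for monotone formulae in which each variable occurs twice.

Proof. We may assume that $m$ is even, and take $G$ from Lemma 3. For a uniformly random $T$, a given vertex has fewer than two neighbors in $T$ with probability at most $k2^{1-k}$. Also $|T|\ge2h$ with probability at least $1/2$. Harris's inequality gives $|\mathcal T|\ge2^{m-1}(1-k2^{1-k})^m$. The denominator in Theorem 1 is $2^{O(h\log k)}$. ∎

Theorem 1 also applies to the complete graph, with $h=2$. Its edge cover formula needs size $\Omega(2^m/m^3)$, so on this formula a plain sweep is optimal up to a polynomial factor.

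## Algorithm for #k-SAT

In this section we match Corollary 1 with an FBDD. Put

$$D=k^{0.02},\qquad\varepsilon=\frac{\ln k}{1000k}.$$

Lemmas 5–7 concern $k$-CNFs with all frequencies at most $D$.

The plan is as follows. We can afford to sweep the variables of about $\varepsilon m$ random clauses, after which these clauses no longer contribute to the number of residual formulae. This saves $\varepsilon m$ bits. By choosing the clauses according to earlier branchings, we save $\Omega(\log k)$ bits for each of them.

### Preliminaries

Let $F,W,U\subseteq V$. We say that $U$ *pins* $w\in W$, with respect to $F$, if every variable that occurs both in $w$ and in $F$ also occurs in $U\setminus W$. The reason for this definition is that, if $U$ is the set of open clauses, then $U\setminus W$ reveals the value of every assigned variable occurring in it.

The pair $(F,W)$ is *$\beta$-safe* if all but at most $2^{m-\beta mk^{-0.2}}$ sets $U$ pin at least $\beta mk^{-0.01}$ clauses of $W$. Safety is preserved when $F$ is replaced by a subset.

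**Lemma 5.** Let $0<\beta\le1/3$ depend only on $k$. If $F$ is $\varepsilon$-random and $W$ is independently $\beta$-random, then $(F,W)$ is $\beta$-safe with probability $1-o(1)$ as $m\to\infty$, uniformly over the formulae.

Proof. Call $z$ a *friend* of a clause $a$ if $z=a$ or the two share at least $D$ variables. A clause has at most $k+1$ friends. For a variable $x$ of $a$, let $\Gamma_a(x)$ be the set of clauses in which $x$ occurs and which are not friends of $a$.

Choose $U$ uniformly and independently. Say that $a$ *threatens* $w$ if either of the following holds:

- $w$ is a friend of $a$;
- for some variable $x$ of $a$, we have $w\in\Gamma_a(x)$ and no other member of $\Gamma_a(x)$ lies in $U\setminus W$.

Let $Z$ count the clauses of $W$ threatened by no clause of $F$. All of these clauses are pinned.

Each clause lies in $U\setminus W$ independently with probability at least $1/3$. A pair $(a,x)$ with $|\Gamma_a(x)|=s$ therefore causes at most $s(2/3)^{s-1}\le4/3$ threats in expectation. So the number $\tau(w)$ of clauses threatening $w$ satisfies $\sum_w\mathbb E\tau(w)\le3km$. Since $\tau(w)$ is independent of $F$ and of the event $w\in W$, convexity gives

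$$\mathbb EZ=\beta\sum_w\mathbb E(1-\varepsilon)^{\tau(w)}\ge\beta m(1-\varepsilon)^{3k}\ge\beta mk^{-0.004}.\tag{1}$$

Let $c_z$ count the triples $(a,x,w)$ with $a\in F$, $x$ a variable of $a$, $w\in W$ and $z,w\in\Gamma_a(x)$. Changing whether $z\in U$ changes $Z$ by at most $c_z$.

Let $n_z$ count the clauses of $F$ that share a variable with $z$. In each triple, $a$ and $z$ share fewer than $D$ variables, so $c_z\le D^2n_z$. There are at most $kD^2$ possible triples for $z$, each present with probability $\varepsilon\beta$. Given that one is present, $n_z$ has expectation at most $1+\varepsilon kD$. Hence

$$\mathbb Ec_z^2\le kD^2\cdot\varepsilon\beta\cdot D^2(1+\varepsilon kD)\le\beta k^{0.1}\ln^2k.\tag{2}$$

Both $\mathbb E_UZ$ and $\sum_zc_z^2$ change by $O_k(1)$ when one clause enters or leaves $F$ or $W$. By (1), (2) and McDiarmid's inequality, with probability $1-o(1)$,

$$\mathbb E_UZ\ge2\beta mk^{-0.01}\qquad\text{and}\qquad\sum_zc_z^2\le\beta mk^{0.11}.$$

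For such $F$ and $W$, the same inequality gives $\Pr_U[Z<\beta mk^{-0.01}]\le\exp(-2\beta mk^{-0.13})$. This implies safety. ∎

### Anchors, Windows and Codes

For the rest of this section, put

$$\alpha=k^{-0.95},\qquad\beta=k^{-0.7},\qquad L=\lceil k^{0.05}\rceil,\qquad p=\varepsilon/\alpha\le k^{-0.04}.$$

**Lemma 6.** There are a set $A\subseteq V$ of *anchors* and sets $W_1,\dots,W_L\subseteq V$, called *windows*, such that:

1. $\alpha m/2\le|A|\le2\alpha m$.
2. A variable that occurs both in $A$ and in a window occurs in only one anchor and in only one window.
3. For each $j$, a $p$-random $F\subseteq A$ makes $(F,W_j)$ $\beta$-safe with probability at least $1/2$.

Proof. Choose independently an $\alpha$-random set $A_0$ and $\beta$-random windows. Obtain $A$ by deleting each $a\in A_0$ that has a variable occurring in two windows, or in a window and another clause of $A_0$. This gives property 2.

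A given member of $A_0$ is deleted with probability at most

$$k\big((DL\beta)^2+DL\beta\cdot D\alpha\big)=O(k^{-0.26}).$$

By Markov's inequality and the concentration of $|A_0|$, property 1 holds with probability at least $1/2$.

A $p$-random subset of $A_0$ is an $\varepsilon$-random subset of $V$. By Lemma 5 and Markov's inequality, $A_0$ has property 3 with probability $1-o(1)$. The property passes to $A$ because safety passes to subsets. ∎

The next lemma is the usual random construction of an asymmetric covering code (cf. Cooper, Ellis and Kahng 2002), restricted to safe deletions.

**Lemma 7.** For each $j$ there is a family $\mathcal C_j$ of at most $2^{|A|-\Omega(m\log^2k/k)}$ subsets of $A$ with the following property. Every $P\subseteq A$ has a subset $F$ such that $(F,W_j)$ is $\beta$-safe and $P\setminus F\in\mathcal C_j$.

Proof. Call $F$ safe if $(F,W_j)$ is $\beta$-safe, and put $t=p|A|/8\ge\varepsilon m/16$. If $|P|\ge|A|/4$, a $p$-random subset of $P$ is safe with probability at least $1/2$, and has size at least $t$ with probability at least $3/4$. Each set of size at least $t$ is drawn with probability at most $p^t$. So $P$ has at least

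$$N=p^{-t}/4=2^{\Omega(m\log^2k/k)}$$

safe subsets.

Put each subset of $A$ into $\mathcal C_j$ independently with probability $m/N$. A given $P$ with $|P|\ge|A|/4$ then has no suitable $F$ with probability at most $e^{-m}$. Add every such $P$ to $\mathcal C_j$, and also every $P$ with $|P|<|A|/4$. For the added sets, $F=\emptyset$ works. The expected size of the family is at most $2^{|A|}(m/N+e^{-m})+2^{0.82|A|}$. This is within the claimed bound because $|A|\ge mk^{-0.95}/2$. ∎

### Algorithm $MC_k$

A *$j$-bridge* is a variable that occurs in an anchor and in $W_j$. By Lemma 6, its anchor and its index $j$ are unique. Fix an order of the bridges of each anchor in which the indices are nondecreasing. Figure 2 gives the branching rule. Equal residual formulae are merged as in Lemma 1.

---
Algorithm $MC_k$

Stage 1: For each anchor in turn, branch on its bridges in order until the anchor is satisfied or no bridge is left. The bridge that satisfies it, if any, is its *stop*.

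Stage 2:
1. Choose $j$ such that at most $|A|/L$ stops are $j$-bridges.
2. Let $P$ be the set of anchors whose stop has index less than $j$. Choose $F\subseteq P$ by Lemma 7.
3. Sweep the unassigned variables occurring in $A$, except the $j$-bridges of anchors outside $F$.

Stage 3: Sweep all remaining variables.

---
Figure 2: The branching rule $MC_k$. All sweeps use one fixed variable order.

### Complexity Analysis

**Theorem 2.** Both $S_{\rm FBDD}(k,m)$ and $S_{\text{decision-DNNF}}(k,m)$ are $2^{m(1-\Theta(\log^2k/k))}$.

Proof. Corollary 1 gives the lower bound. By Lemma 2 and $12\log k\le D$, it suffices to prove the upper bound for frequencies at most $D$. We count the residual formulae of $MC_k$ that have no empty clause, stage by stage.

Stage 1: A leaf is determined by its stops. So there are at most $(k+1)^{|A|}=2^{O(mk^{-0.95}\log k)}$ leaves, and at most twice as many nodes.

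Stage 2: Fix a leaf of Stage 1 and a position in the sweep. This fixes the set of assigned variables, so we count the possible sets $U$ of open clauses.

Let $w\in W_j$ be pinned by $U$. A variable of $w$ assigned in Stage 2 is a $j$-bridge of an anchor in $F$. It therefore occurs in a clause of $U\setminus W_j$, and its value is the one that falsifies its literal there. The values from Stage 1 are fixed. Hence $U\setminus W_j$ determines which clauses are pinned and which of those are open. By safety, the number of possible sets $U$ is at most

$$2^{m-\beta mk^{-0.2}}+2^{m-\beta mk^{-0.01}}\le2\cdot2^{m-mk^{-0.9}}.$$

Summing over leaves and positions gives at most $2^{m-mk^{-0.9}/2}$ residual formulae.

Stage 3: When this stage begins, the unassigned variables are exactly:

- the variables that do not occur in $A$;
- all $j$-bridges of the anchors in $P\setminus F$;
- for each anchor whose stop is a $j$-bridge, its later $j$-bridges.

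This set is determined by $j$, by $P\setminus F\in\mathcal C_j$, and by the stops of index $j$. Since $|A|/L\le2m/k$, the number of choices for these stops is at most

$$B(k|A|,|A|/L)\le(ekL)^{|A|/L}=2^{O(m\log k/k)}.$$

An anchor that still has an unassigned variable has a stop, and so is satisfied. Thus no anchor is open in a residual formula without an empty clause. The count for this stage is at most

$$(n+1)\cdot L\cdot\max_j|\mathcal C_j|\cdot2^{O(m\log k/k)}\cdot2^{m-|A|}=2^{m-\Omega(m\log^2k/k)}.$$

Adding the three counts and applying Lemma 1 proves the theorem. ∎

## Bounds for a Fixed Variable Order

In this section we show that a fixed order loses one factor of $\log k$ in the saving.

**Theorem 3.** $S_{\rm OBDD}(k,m)=2^{m(1-\Theta(\log k/k))}$.

Proof of the lower bound. We use the standard method of counting subfunctions. Take $G$ from Lemma 3 and any order of its edges. Take the shortest prefix for which the set $Q$ of vertices with at most one edge outside the prefix has size at least $h$. Then $|Q|\le h+1$.

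Set one prefix edge at each vertex of $Q$ to 1. Let $Q'$ consist of $Q$, the other ends of these edges, and the other ends of the non-prefix edges at $Q$. Let $R$ be the set of vertices outside $Q'$ with a neighbor in $Q$. Then $|R|\ge m-4h-3$, and each $v\in R$ has a prefix edge $e_v$ to $Q$.

Give the edges $e_v$ arbitrary values, and set the remaining prefix edges to 0. Every residual clause has length at least two, so it is a prime implicate and identifies its vertex. A vertex $v\in R$ is open exactly when $e_v$ is 0. The $2^{|R|}$ residual functions are therefore distinct, and they need distinct nodes.

Proof of the upper bound. Call a variable *frequent* if its frequency exceeds $D$. For each frequent variable choose a *major* literal that occurs in more than $D/2$ clauses. Apply Lemma 5 with $\beta=1/3$ to the clauses with their frequent variables erased. This gives a $1/3$-safe pair $(F,W)$ with $|F|\ge\varepsilon m/2$.

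In the original formula, sweep first the variables occurring in $F$ and then the others. In the second part, each position has at most $2^{m-|F|}$ residual formulae without an empty clause.

Now fix a position in the first part. Let $J$ be the set of true major literals, and put $\theta=k^{-0.015}$. We count the possible sets $U$ of open clauses in two cases.

Case 1: $|J|\le\theta m$. The set $J$ determines the values of the assigned frequent variables. As in Stage 2 above, $J$ and $U\setminus W$ then determine which pinned clauses are open. The number of sets $U$ is at most

$$2^{m-mk^{-0.2}/3}+B(km,\theta m)\,2^{m-mk^{-0.01}/3}\le2^{m-\varepsilon m}.$$

Case 2: $|J|>\theta m$. Put $s=\theta Dm/(4k)=mk^{-0.995}/4$. Select literals of $J$ until the selected ones satisfy at least $s$ clauses. While they satisfy fewer, at most $4ks/D=\theta m$ literals occur in $D/4$ or more of those clauses. So we can always select a literal that satisfies more than $D/4$ new clauses, and at most $\theta m/k+1$ literals are selected. The set $U$ avoids all clauses they satisfy. The number of sets $U$ is at most

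$$B(km,\theta m/k+1)\,2^{m-s}\le2^{m-s/2}\le2^{m-\varepsilon m}.$$

Lemma 1 now gives an OBDD of size $O(n2^{m-\varepsilon m/2})$. ∎

## Bounds for General DNNFs

In this section we show that nondeterministic choices give a much larger saving. The lower bound adapts the argument of Jerrum and Snir (1982) for the permanent to a sparse random hypergraph. Case 1 of the upper bound uses the ordering idea of Koivisto (2009).

**Theorem 4.** $S_{\rm DNNF}(k,m)=2^{m(1-\Theta(1/\log k))}$.

Proof of the upper bound. By Lemma 2, it suffices to obtain size $O^*(2^{m(1-1/(8\Delta))})$ for frequencies at most $\Delta=12\log k$. Call a variable *mixed* if it occurs with both signs.

Case 1: No variable is mixed. Order the clauses. For $S\subseteq V$, let $g_S$ be the conjunction of the clauses outside $S$. Then $g_V=1$, and otherwise

$$g_S=\bigvee_{\ell}\big(\ell\wedge g_{S\cup V_\ell}\big).$$

Here $\ell$ ranges over the first clause outside $S$, and $V_\ell$ is the set of clauses containing $\ell$. This is a DNNF, since the variable of $\ell$ occurs only in $V_\ell$.

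A set reached from $\emptyset$ in $i$ steps contains the first $i$ clauses and has size at most $\Delta i$. It therefore has size at most $m/4$ or contains the first $\lceil m/(4\Delta)\rceil$ clauses. The size is $O^*(2^{m(1-1/(4\Delta))})$. This holds for any frequency bound $\Delta\ge2$, and gives $O^*(2^{7m/8})$ for edge cover formulae.

Case 2: Some mixed variable has frequency at least three. Branch on it and recurse. The branching vector is at least $(1,2)$, whose branching number is below $1.62$.

In the remaining cases, each mixed variable joins exactly two clauses. Take a maximal matching in the resulting graph on $V$, and let $t$ be its size.

Case 3: $t\ge m/100$. A matched pair $(a\vee x)\wedge(b\vee\neg x)$ is equivalent to $(a\wedge\neg x)\vee(b\wedge x)$, and $x$ occurs nowhere else. Regard each matched pair and each unmatched clause as one *item*. Let $y_1,\dots,y_r$ be the variables outside the matching. For a set $I$ of items, let $g_{i,I}$ be their conjunction after all literals on $y_1,\dots,y_i$ are erased. Thus $g_{r,I}$ is 1 if $I=\emptyset$ and 0 otherwise.

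To express $g_{i,I}$, branch on $y_{i+1}$ and drop the unmatched clauses that become satisfied. Consider a pair whose part $a$ or $b$ becomes satisfied, and let $\psi$ be this pair with $y_{i+1}$ also erased. The pair is now equivalent to $\neg x\vee\psi$, $x\vee\psi$ or $x\vee\neg x\vee\psi$.

Distributing gives at most $3^\Delta$ terms. Each is a conjunction of matched literals and one gate $g_{i+1,I'}$, where $I'$ omits the pairs of those literals. The result is a DNNF of size $O^*(2^{m-t})\le O^*(2^{0.99m})$.

Case 4: $t<m/100$. Branch on mixed variables until none is left or the depth is $\lfloor m/2\rfloor$. Each branch removes exactly one clause.

By maximality of the matching, each node has a branch that removes a matched clause. Mark one such branch at each node. A path uses at most $m/50$ marked branches, so there are $O(2^{0.13m})$ leaves at full depth. A sweep handles each of them in size $O^*(2^{m/2})$.

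By Case 1, a leaf at smaller depth $r$ costs $O^*(2^{m-r-m/(8\Delta)})$. The sum of $2^{-r}$ over the leaves is at most 1, which proves the upper bound.

Proof of the lower bound. Put $d=\lfloor(\ln k)/6\rfloor$ and $K=(2e^2)^d\le\sqrt k$. We may assume that $m=bd$ for an integer $b$. Form a hypergraph on $m$ vertices by taking each $d$-set independently with probability $q=K(d-1)!/m^{d-1}$. Its formula has a variable for each edge and, for each vertex, the disjunction of the edges containing it.

Let $N_1$ be the number of perfect matchings if all degrees are at most $k$, and let $N_1=0$ otherwise. Call two perfect matchings *compatible* if the vertices can be divided into three parts, each of size at most $m/2$, so that every edge of both matchings lies inside a part. Let $N_2$ be the number of ordered compatible pairs, including pairs of equal matchings. We first show that

$$N_1^2\le S_{\rm DNNF}(k,m)\,N_2.\tag{3}$$

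A *certificate* of a DNNF is a tree obtained by unfolding it from the root, keeping one child of each OR gate and both children of each AND gate, with no leaf 0. No variable appears twice in it, and its literals imply the formula. So its positive literals cover all vertices. Every model agrees with some certificate. Hence each perfect matching $M$ has a certificate whose positive literals are exactly $M$.

In this certificate, descend as long as some child covers more than $m/2$ vertices. We stop at an AND gate. Let $V_1$ and $V_2$ be the sets covered by its children, and let $V_0$ be the rest. These sets partition the vertices, and each has size at most $m/2$.

Suppose that another matching stops at the same gate, with sets $V_0',V_1',V_2'$. Exchanging the subtrees at the first child gives two certificates, and both must cover all vertices. So $V_1=V_1'$, and likewise $V_2=V_2'$. Thus matchings that stop at the same gate are compatible, and the Cauchy–Schwarz inequality gives (3).

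Let $\mu_i=q^i(di)!/(i!\,d!^i)$ be the expected number of perfect matchings on $di$ given vertices. Given that one perfect matching is present, each vertex lies in at most $K$ further edges in expectation. The inequalities of Markov and Harris give

$$\mathbb EN_1\ge\mu_b(1-K/k)^m.\tag{4}$$

To bound $\mathbb EN_2$, choose the first matching, then the three parts in at most $3^b$ ways, and then the shared edges in at most $2^b$ ways. Suppose that $j$ edges are shared and that they leave $m_i=db_i\le m/2$ vertices uncovered in part $i$. Put $b'=b-j$ and $m'=db'$. The expected number of ways to complete the second matching with new edges is at most

$$\mu_{b_0}\mu_{b_1}\mu_{b_2}=\mu_{b'}\binom{b'}{b_0,b_1,b_2}\Big/\binom{m'}{m_0,m_1,m_2}.\tag{5}$$

The first multinomial coefficient is at most $3^b$. The standard entropy bound for the second gives

$$(m+1)^2\binom{m'}{m_0,m_1,m_2}\ge\prod_i\Big(\frac{m'}{m_i}\Big)^{m_i}\ge\Big(\frac{2m'}{m}\Big)^{m'}\ge2^m(2e)^{-dj},$$

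where factors with exponent zero are 1. Since $m!/m'!\ge(m/e)^{dj}$ and $b!/b'!\le b^j$, we also have $\mu_b/\mu_{b'}\ge(Ke^{-d})^j=(2e)^{dj}$. So (5) is at most $\mu_b3^b(m+1)^22^{-m}$, and

$$\mathbb EN_2\le\mu_b^2\,18^b(m+1)^22^{-m}.$$

Taking expectations in (3) and using (4), we obtain

$$S_{\rm DNNF}(k,m)\ge\frac{(\mathbb EN_1)^2}{\mathbb EN_2}\ge\frac{2^m(1-k^{-1/2})^{2m}}{18^{m/d}(m+1)^2}=2^{m(1-O(1/\log k))}.\qquad∎$$

## Conclusion

This paper determines, for large $k$ and up to a constant factor in the saving, the worst-case trace size of DPLL-style #$k$-SAT with caching. The size is $2^{m(1-\Theta(\log^2k/k))}$, with or without component splitting. The saving is $\Theta(\log k/k)$ for OBDDs and $\Theta(1/\log k)$ for general DNNFs. We have not determined the leading constants, or the exact bases for $k=2$ and $k=3$.

## References

Amarilli, A.; Capelli, F.; Monet, M.; and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64. arXiv:1811.02944.

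Beame, P.; Li, J.; Roy, S.; and Suciu, D. 2013. Lower bounds for exact model counting and applications in probabilistic databases. In *Proc. UAI*. arXiv:1309.6815.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2014. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

Cooper, J. N.; Ellis, R. B.; and Kahng, A. B. 2002. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A* 100.

Huang, J., and Darwiche, A. 2007. The language of search. *Journal of Artificial Intelligence Research* 29.

Jain, S.; Peng, J.; Stephan, F.; and Xiao, M. 2026. Solving restricted versions of #SAT faster than $2^m$: Algorithms and lower bounds. arXiv:2610.15426.

Jerrum, M., and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

Koivisto, M. 2009. Partitioning into sets of bounded cardinality. In *Proc. IWPEC*.

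MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Peng, J.; Sheng, Z.; and Xiao, M. 2025. New algorithms for #2-SAT and #3-SAT. In *Proc. IJCAI*.

Schuler, R. 2005. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms* 54.

Wegener, I. 2000. *Branching Programs and Binary Decision Diagrams*. SIAM.

Zhou, J.; Yin, M.; and Zhou, C. 2010. New worst-case upper bound for #2-SAT and #3-SAT with the number of clauses as the parameter. In *Proc. AAAI*.
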